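# Low-rank Gaussian Process Posteriors with Optimal Uniform Wasserstein Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned Fisher (pF) divergence controls the pointwise error of an approximate Gaussian process (GP) posterior through two devices: an auxiliary Hilbert norm and a jointly Gaussian coupling. We determine what each device costs when error is measured uniformly over the inputs. Consider a Matérn-$\alpha$ posterior on $[0,1]^d$ and GP approximations of large rank $M$. The best Wasserstein guarantee available through any Hilbert norm has order $M^{1/2-\alpha/d}$ when $\alpha>d/2$. The best available through any Gaussian coupling has order $M^{-\alpha/d}\sqrt{\log M}$. The true optimum is $M^{-\alpha/d}$, and it is attained by inducing points together with random draws of the residual. Our main contribution is a non-Gaussian coupling between an arbitrary GP and the GP having the sample covariance of $m$ of its paths. Its uniform error is bounded by Dudley's entropy integral with every covering number divided by $m$. On $n$ points this gives the sharp rate $\sqrt{\log(1+n/m)}$.

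## 1 Introduction

Gaussian process posteriors are often queried through whole sample paths, for example to find the expected maximum of an unknown function. A standard way to make such queries affordable is to replace the posterior by a GP of finite rank $M$, whose paths are combinations of $M$ fixed functions. The Wasserstein distance with uniform cost is a natural measure of the resulting error, since it controls every functional that is Lipschitz in the supremum norm.

Huggins, Campbell, Kasprzak, and Broderick (2019) gave finite-data Wasserstein guarantees for sparse GP regression. They fix an auxiliary reproducing kernel $r$, bound the Wasserstein distance in its Hilbert space by the pF divergence, and pass to the error at $x$ at the price of a factor $r(x,x)^{1/2}$. For Gaussian posteriors, the coupling behind their bound is jointly Gaussian. This suggests a question: *with the best kernel $r$, or with the best Gaussian coupling, does one obtain the true uniform error of a low-rank posterior?* One might expect at least the second restriction to be harmless, because Gaussian couplings are exactly optimal in every Hilbert norm (Gelbrich, 1990). We show that both restrictions change the rate, and we find all three rates.

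Earlier work on uniform low-rank approximation is of two kinds. The first truncates a Gaussian series (Li and Linde, 1999). For Brownian motion the best possible error is then of order $\sqrt{\log M/M}$ (Maiorov and Wasilkowski, 1996; Kühn and Linde, 2002). The second sends each path to its nearest point in a well-chosen $M$-dimensional subspace. Maiorov (1993) showed that this removes the logarithm for Brownian motion, and Dereich, Müller-Gronbach, and Ritter (2006) treated diffusions. Those are the closest results to ours. However, the nearest-point map is nonlinear and does not preserve Gaussianity. We show that the logarithm can be removed by an explicit GP.

Our approximation resembles the decoupled samplers of Wilson et al. (2020, 2021), who combine kernel sections with a finite basis for the prior and transfer Wasserstein error from prior to posterior. GPs with sample covariances also appear in the multiplier bootstrap (Chernozhukov et al., 2015; Giessing, 2023). The bounds there concern the law of the supremum, whereas ours concern the law of the path.

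After fixing notation in Section 2, we define the three distances in Section 3 and relate them to the pF divergence. Section 4 contains the coupling theorem. We derive the Matérn rates in Section 5, and in Section 6 we show that the same gap can separate an exact posterior from its sparse approximation. Proofs are in the appendix.

## 2 Low-rank Gaussian process regression

Let $\mathcal X$ be a compact metric space. All GPs are measures on $C(\mathcal X)$. The regression model has prior $\mathrm{GP}(0,k)$ and independent observations $y_i\sim\mathcal N(f(x_i),\sigma^2)$, $i=1,\dots,N$. We write $\mathcal L$ for the log-likelihood and $\pi$ for the posterior. The covariance of $\pi$ is the reproducing kernel for the squared norm

$$\|g\|_k^2+\sigma^{-2}\sum_{i=1}^N g(x_i)^2. \tag{1}$$

Given inducing points $Z$, the deterministic training conditional (DTC) log-likelihood $\tilde{\mathcal L}$ replaces $f(x_i)$ by its prior conditional mean given $f_Z$ (Quiñonero-Candela and Rasmussen, 2005). We write $\tilde\pi$ for the resulting posterior. Both $\pi$ and $\tilde\pi$ are *dominated by $k$*, meaning that no linear functional has larger variance than under the prior.

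Let $\mathcal Q_M$ be the set of GPs with an arbitrary continuous mean and a covariance of rank at most $M$. It contains the posteriors obtained from subset of regressors, from random features, and from truncated Karhunen–Loève expansions with $M$ terms.

## 3 Wasserstein distances and couplings

**Definition 3.1.** For GPs $\eta$ and $\tilde\eta$, the *uniform Wasserstein distance* is

$$\mathcal W(\eta,\tilde\eta)=\inf\big(\mathbb E\|f-\tilde f\|_\infty^2\big)^{1/2},$$

where the infimum is over couplings of $f\sim\eta$ and $\tilde f\sim\tilde\eta$. Restricting to jointly Gaussian couplings defines $\mathcal W_{\rm G}$. Finally,

$$\mathcal W_{\rm H}(\eta,\tilde\eta)=\inf_r\ \bar r^{1/2}\,\mathcal W_{2,r}(\eta,\tilde\eta),\qquad \bar r=\sup_x r(x,x).$$

Here $r$ ranges over continuous kernels whose Hilbert space carries both measures, and $\mathcal W_{2,r}$ is the 2-Wasserstein distance in that space.

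We have $\|g\|_\infty\le\bar r^{1/2}\|g\|_r$, and a squared Hilbert cost depends only on the first two moments of the coupling. Hence

$$\mathcal W\le\mathcal W_{\rm G}\le\mathcal W_{\rm H}.$$

The pF divergence $d_{\mathrm{pF},\nu}(\tilde\pi\|\pi)$ is the $L^2(\nu)$ norm of $\|S(f)\|_r$, where $\nu$ is an auxiliary distribution and

$$S(f)=\sum_x\frac{\partial(\mathcal L-\tilde{\mathcal L})}{\partial f(x)}\,k_{\tilde\pi}(x,\cdot)$$

is the preconditioned score difference. The sum runs over the training and inducing points, and $k_{\tilde\pi}$ is the covariance of $\tilde\pi$. Since $S$ does not involve $r$, the auxiliary kernel can be removed from the guarantee of Huggins et al.

**Proposition 3.2.** *Let $d_{\mathrm{pF},\infty}=(\mathbb E_\pi\|S(f)\|_\infty^2)^{1/2}$. For every admissible $r$ and every $\nu\gg\pi$,*

$$\mathcal W_{\rm G}(\pi,\tilde\pi)\le d_{\mathrm{pF},\infty}\le\bar r^{1/2}\,\|\mathrm d\pi/\mathrm d\nu\|_\infty^{1/2}\,d_{\mathrm{pF},\nu}(\tilde\pi\|\pi).$$

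The proof is in Appendix A. The proposition also marks a limit: no choice of $r$ or $\nu$ takes the pF guarantee below $\mathcal W_{\rm G}$. Going further requires a different kind of coupling.

## 4 Ensemble approximations

Let $\eta$ be a centered GP, and let $f_1,\dots,f_m$ be independent draws from it. Holding the draws fixed, define the *ensemble approximation* $\hat\eta_m\in\mathcal Q_m$ as the law of

$$m^{-1/2}\sum_{i=1}^m\xi_if_i,\qquad \xi\sim\mathcal N(0,I_m).$$

Put $s^2=\sup_x\operatorname{Var}_\eta f(x)$. Let $n(\varepsilon)$ be the least number of closed $\varepsilon$-balls covering $\mathcal X$ in the pseudometric $\{\operatorname{Var}_\eta(f(x)-f(x'))\}^{1/2}$.

**Theorem 4.1.** *There is a universal constant $C$ such that, for every $\eta$ and every $m\ge1$,*

$$\big\{\mathbb E\,\mathcal W(\eta,\hat\eta_m)^2\big\}^{1/2}\le C\int_0^s\sqrt{\log\Big(1+\frac{n(\varepsilon)}m\Big)}\,\mathrm d\varepsilon .$$

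For $m=1$ the right side is the integral of Dudley (1967). The expectation is over the draws and lies outside $\mathcal W$. Thus one typical ensemble is accurate for all Lipschitz functionals at once.

**Corollary 4.2.** *If $\mathcal X$ has $n$ points, then*

$$\mathbb E\,\mathcal W(\eta,\hat\eta_m)^2\le Cs^2\log(1+n/m).$$

*For $\eta=\mathcal N(0,I_n)$ this is sharp up to a universal factor, for all $m$ and $n$.*

For instance, a standard Gaussian vector in $\mathbb R^n$ can be coupled to a Gaussian vector of rank $n/4$ so that the largest coordinate of their difference is $O(1)$. Under every jointly Gaussian coupling it is at least of order $\sqrt{\log n}$ (Lemma D.1), which is no better than approximating by zero. The bound has the same form as the discrepancy theorem of Spencer (1985).

**Example 4.3.** Write Brownian motion on $[0,1]$ as its linear interpolant at $M/2$ equally spaced knots plus an independent residual. The residual has $s\asymp M^{-1/2}$ and $n(\varepsilon)\le C\varepsilon^{-2}$. Discarding it costs order $\sqrt{\log M/M}$. Replacing it by an ensemble of size $M/2$ gives a GP of rank at most $M$ at distance $O(M^{-1/2})$, which beats every $M$-term Gaussian series.

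Theorem 4.1 is proved in Appendix B. We build both processes in $m$ small steps. At each step we may *pin* one linear functional, which is then generated in full for both processes from one shared normal variable. We pin the functional on which the processes currently disagree most. The individual steps are adaptive, but their conditional covariances sum to a deterministic matrix. Each process is therefore exactly Gaussian, although the pair need not be.

Three ingredients come from elsewhere. Freezing dangerous constraints along a random walk is an idea from constructive discrepancy theory (Bansal, 2010; Lovett and Meka, 2015). Exposing a Gaussian matrix one direction at a time is familiar from bidiagonal matrix models (Dumitriu and Edelman, 2002) and from Bolthausen (2014). Martingale constructions of Gaussian couplings appear in Eldan, Mikulincer, and Zhai (2020).

## 5 Matérn posteriors

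Let $\mathcal X=[0,1]^d$. Let $k$ be stationary with spectral density between two positive multiples of $(1+|\omega|^2)^{-\alpha-d/2}$, where $\alpha>0$.

For a GP $\eta$ dominated by $k$, take a regular grid $Z$ with at most $M/2$ points. Split $f\sim\eta$ into the independent parts $\mathbb E_\eta[f\mid f_Z]$ and $f^\perp=f-\mathbb E_\eta[f\mid f_Z]$. Keep the first part, and replace the second by its ensemble approximation of size $\lfloor M/2\rfloor$. Call the result $\eta^{(M)}\in\mathcal Q_M$. If $M$ is below a constant depending on $k$, use the point mass at the mean instead.

**Theorem 5.1.** *For every dataset, every $\sigma>0$, and every $M\ge\max\{2,(N/\sigma^2)^{d/(2\alpha+d)}\}$,*

$$\begin{aligned}
\inf_{\tilde\eta\in\mathcal Q_M}\mathcal W(\pi,\tilde\eta)&\asymp M^{-\alpha/d},\\
\inf_{\tilde\eta\in\mathcal Q_M}\mathcal W_{\rm G}(\pi,\tilde\eta)&\asymp M^{-\alpha/d}\sqrt{\log M},\\
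\inf_{\tilde\eta\in\mathcal Q_M}\mathcal W_{\rm H}(\pi,\tilde\eta)&\asymp M^{-\alpha/d}\sqrt M\qquad(\alpha>d/2).
\end{aligned}$$

*The constants depend only on $k$ and $d$. The upper bounds hold for all $M\ge2$ and for every GP $\eta$ dominated by $k$. In particular,*

$$\mathbb E\,\mathcal W(\eta,\eta^{(M)})^2\le CM^{-2\alpha/d}.$$

The proof is in Appendix D. Nothing is assumed about the design or the responses. The threshold on $M$ is the usual effective dimension of Matérn regression. When $\alpha\le d/2$, no reproducing kernel Hilbert space contains the paths (Steinwart, 2024, Theorem 4.1), so $\mathcal W_{\rm H}=\infty$. The first two rates still hold.

**Remark 5.2.** Inducing points alone need not attain the optimal rate under any coupling. Take the prior with $k(x,x')=e^{-|x-x'|}$ on $[0,1]$ and any $M$ inducing points. Among $2M$ equal intervals $[x-\delta,x+\delta]$, at least $M$ have no inducing point in their interior. For these intervals, the functionals

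$$f(x)-\frac{f(x-\delta)+f(x+\delta)}{2\cosh\delta}$$

vanish on the span of the kernel sections and have norm at most 2. Under the prior they are independent with variance $\tanh\delta\asymp1/M$. Every measure on that span is therefore at distance at least $c\sqrt{\log M/M}$ from the prior.

## 6 The DTC approximation

A DTC posterior has infinite rank in general, so the lower bounds of Theorem 5.1 do not restrict its accuracy. The upper bound does let us compress it. In the setting of Section 5, Proposition 3.2 and the triangle inequality give

$$\big\{\mathbb E\,\mathcal W(\pi,\tilde\pi^{(M)})^2\big\}^{1/2}\le d_{\mathrm{pF},\infty}+CM^{-\alpha/d},$$

and forming $\tilde\pi^{(M)}$ from $\tilde\pi$ needs no further access to the data. For DTC itself, we can identify the worst-case loss from using Gaussian couplings.

**Proposition 6.1.** *Any two Gaussian laws on $\mathbb R^n$ satisfy $\mathcal W_{\rm G}\le C\sqrt{\log(2n)}\,\mathcal W$. Conversely, for every $n$ divisible by 4, there are a kernel, a dataset, and inducing points for which the marginals of $\pi$ and $\tilde\pi$ at $n$ test points satisfy*

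$$\mathcal W\le C\qquad\text{and}\qquad\mathcal W_{\rm G}\ge c\sqrt{\log n}.$$

The proof is in Appendix E. In these examples the pF guarantee overstates the uniform error by at least order $\sqrt{\log n}$, whatever $r$ and $\nu$ are chosen.

## 7 Discussion

For Matérn posteriors, an auxiliary Hilbert norm costs a factor $\sqrt M$ and a Gaussian coupling costs a factor $\sqrt{\log M}$. Neither loss is intrinsic to low-rank GPs. The improvement concerns functionals of the whole path, since truncation already matches individual means and standard deviations to order $M^{-\alpha/d}$.

Two questions remain. First, our results optimize rank rather than running time, and the ensemble consists of exact draws of the residual. We do not know whether cheaper features, such as random Fourier features, can replace them. Second, we do not know whether Theorem 4.1 has a generic-chaining form that is sharp for each individual process.

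## References

- Bansal, N. (2010). Constructive algorithms for discrepancy minimization. *FOCS*.
- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.
- Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162.
- Dereich, S., Müller-Gronbach, T., and Ritter, K. (2006). Infinite-dimensional quadrature and quantization. arXiv:math/0601240.
- Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1.
- Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.* 43.
- Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.
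- Gelbrich, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.* 147.
- Giessing, A. (2023). Gaussian and bootstrap approximations for suprema of empirical processes. arXiv:2309.01307.
- Huggins, J. H., Campbell, T., Kasprzak, M., and Broderick, T. (2019). Scalable Gaussian process inference with finite-data mean and variance guarantees. *AISTATS*. arXiv:1806.10234.
- Kühn, T. and Linde, W. (2002). Optimal series representation of fractional Brownian sheets. *Bernoulli* 8.
- Li, W. V. and Linde, W. (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.* 27.
- Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44.
- Maiorov, V. E. (1993). Average $n$-widths of the Wiener space in the $L_\infty$-norm. *J. Complexity* 9.
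- Maiorov, V. E. and Wasilkowski, G. W. (1996). Probabilistic and average linear widths in $L_\infty$-norm with respect to $r$-fold Wiener measure. *J. Approx. Theory* 84.
- Quiñonero-Candela, J. and Rasmussen, C. E. (2005). A unifying view of sparse approximate Gaussian process regression. *JMLR* 6.
- Spencer, J. (1985). Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289.
- Steinwart, I. (2024). When does a Gaussian process have its paths in a reproducing kernel Hilbert space? arXiv:2407.11898.
- Wilson, J. T., Borovitskiy, V., Terenin, A., Mostowsky, P., and Deisenroth, M. P. (2020). Efficiently sampling functions from Gaussian process posteriors. *ICML*.
- Wilson, J. T., Borovitskiy, V., Terenin, A., Mostowsky, P., and Deisenroth, M. P. (2021). Pathwise conditioning of Gaussian processes. *JMLR* 22.

# Appendix

Throughout, $|\cdot|$ is the Euclidean norm, and the constants $c,C>0$ may change from line to line.

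## A Proof of Proposition 3.2

Under $\tilde\pi$, write $f=\tilde\mu+\sum_{j\le J}\theta_j\phi_j+f^\perp$. Here $\theta$ is standard normal and determined by the values at the training and inducing points, and $f^\perp$ is independent of $\theta$ and vanishes at those points.

The density $\mathrm d\pi/\mathrm d\tilde\pi$ depends only on $\theta$. So under $\pi$ the law of $f^\perp$ is unchanged and, after a rotation, $\theta_j=b_j+\gamma_jg_j$ with $\gamma_j>0$ and $g$ standard normal. At training and inducing points, $k_{\tilde\pi}(x,\cdot)=\sum_j\phi_j(x)\phi_j$. The chain rule gives

$$S(f)=\sum_j\Big(\partial_{\theta_j}\log\frac{\mathrm d\pi}{\mathrm d\tilde\pi}\Big)\phi_j=\sum_j\{b_j+(\gamma_j-\gamma_j^{-1})g_j\}\phi_j .$$

Couple $f$ with $\tilde f=\tilde\mu+\sum_jg_j\phi_j+f^\perp$. This coupling is Gaussian, and

$$f-\tilde f=\sum_j\{b_j+t_j(\gamma_j-\gamma_j^{-1})g_j\}\phi_j,\qquad t_j=\frac{\gamma_j}{1+\gamma_j}\in(0,1).$$

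The mean squared supremum norm of this sum is convex and even in each $t_j$. It can therefore only increase when every $t_j$ is raised to 1, which proves the first inequality. The second follows from $\|S\|_\infty\le\bar r^{1/2}\|S\|_r$ and a change of measure. ∎

## B Proof of Theorem 4.1

### B.1 Reduction to finitely many points

Let $S_1\subset S_2\subset\cdots$ be finite sets with dense union. Then $\mathcal W$ is the increasing limit of the distances between the marginals on $S_i$. Indeed, extend optimal couplings of these marginals to couplings on $C(\mathcal X)$. They are tight, because their marginals are fixed. By lower semicontinuity, a weak limit point has cost at most the limiting distance on each $S_i$, and hence on $\mathcal X$. By monotone convergence it suffices to treat a finite set of points.

Represent the process there as $f(x)=\langle a_x,g\rangle$, where $g$ is standard normal in $\mathbb R^p$. Padding with zeros, assume $p\ge m$. Put

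$$A=\{a_x\},\qquad\|v\|_A=\max_{a\in A}|\langle a,v\rangle|.$$

From now on $n(\varepsilon)$ denotes the covering number of $A$ by Euclidean balls with arbitrary centers. It is at most the original covering number, as one sees by projecting the original centers in $L^2(\eta)$ onto the span of the retained variables.

Let $G$ be a $p\times m$ standard Gaussian matrix, whose columns generate the ensemble. We construct $g\in\mathbb R^p$ and $\xi\in\mathbb R^m$ that are each standard normal conditionally on $G$. It then follows that

$$\mathbb E\,\mathcal W(\eta,\hat\eta_m)^2\le\mathbb E\|m^{-1/2}G\xi-g\|_A^2. \tag{2}$$

### B.2 The coupling

Let $z_t\sim\mathcal N(0,1)$ and $\zeta_t\sim\mathcal N(0,I_p)$, $t\le m$, be independent of each other and of $G$. Start with $P_0=I_p$ and $R_0=I_m$. At step $t$, choose a unit vector $v_t$ in the range of $P_{t-1}$ and define

$$\begin{gathered}
\chi_t=|R_{t-1}G^\top v_t|,\qquad e_t=R_{t-1}G^\top v_t/\chi_t,\\
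P_t=P_{t-1}-v_tv_t^\top,\qquad R_t=R_{t-1}-e_te_t^\top,\qquad w_t=P_tGe_t.
\end{gathered}$$

The vector $v_t$ may be any measurable function of $(z_i,\zeta_i,w_i)_{i<t}$. With $c_t=\sqrt{m-t+1}$, set

$$\xi=\sum_{t=1}^mz_te_t,\qquad g=m^{-1/2}\sum_{t=1}^m(c_tz_tv_t+P_t\zeta_t).$$

Let $\mathcal F_t$ be generated by *all* of $z_1,\dots,z_m$ together with $(\chi_i,e_i,w_i,\zeta_i)_{i\le t}$.

**Lemma B.1.** *For every rule choosing the $v_t$, the following hold.*

*(a) Given $\mathcal F_{t-1}$, the variable $\chi_t^2$ is chi-squared with $m-t+1$ degrees of freedom, and $w_t\sim\mathcal N(0,P_t)$ independently of $\zeta_t$.*

*(b) Given $G$, each of $\xi$ and $g$ is standard normal.*

*(c) We have $m^{-1/2}G\xi-g=\sum_t(b_t+\Delta_t)$, where*

$$b_t=m^{-1/2}(\chi_t-c_t)z_tv_t,\qquad\Delta_t=m^{-1/2}(z_tw_t-P_t\zeta_t).$$

*Proof.* (a) We show by induction that, given $\mathcal F_t$, the matrix $G_t=P_tGR_t$ is a standard Gaussian map from the range of $R_t$ to the range of $P_t$. Given $\mathcal F_{t-1}$, the vector $v_t$ is fixed, so $G_{t-1}^\top v_t$ and $P_tG_{t-1}$ are independent. The first is standard normal in dimension $m-t+1$ and determines $\chi_t$ and $e_t$. In particular, $\chi_t>0$ almost surely. Given $e_t$, the second splits into the independent standard Gaussian pieces $P_tG_{t-1}e_t=w_t$ and $P_tG_{t-1}R_t=G_t$.

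(b) Use instead the filtration $\mathcal G_t=\sigma(G,z_i,\zeta_i:i\le t)$, for which $v_t$, $e_t$, and $P_t$ are predictable. Given $\mathcal G_{t-1}$, the $t$th summand of $g$ is centered Gaussian with covariance $V_t=(c_t^2v_tv_t^\top+P_t)/m$. Since

$$\sum_{t=1}^mP_t=mI-\sum_{t=1}^m(m-t+1)v_tv_t^\top,$$

we have $\sum_tV_t=I$. If $g_t$ is the $t$th partial sum, then for each $\theta\in\mathbb R^p$,

$$\exp\Big(\mathrm i\langle\theta,g_t\rangle+\tfrac12\sum_{j\le t}\theta^\top V_j\theta\Big)$$

is a bounded martingale. Hence $\mathbb E[e^{\mathrm i\langle\theta,g\rangle}\mid G]=e^{-|\theta|^2/2}$. The same argument applies to $\xi$, because $\sum_te_te_t^\top=I_m$.

(c) For $i\le t$ we have $\langle v_i,Ge_t\rangle=\chi_i\langle e_i,e_t\rangle$. Thus $Ge_t=\chi_tv_t+w_t$, and the identity follows. ∎

By part (a), given $\mathcal F_{t-1}$,

$$\Delta_t\sim\mathcal N\big(0,\ m^{-1}(1+z_t^2)P_t\big). \tag{3}$$

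Moreover, $\mathbb E(\chi_t-c_t)^2\le\mathbb E(\chi_t^2-c_t^2)^2/c_t^2=2$, and $\chi_t$ is independent of $z_t$. The $v_t$ are orthonormal, so for any deterministic set $I$ of steps,

$$\mathbb E\Big|\sum_{t\in I}b_t\Big|^2\le\frac{2|I|}m. \tag{4}$$

To *pin* a vector $\psi$ at step $t$ means to take $v_t$ parallel to $P_{t-1}\psi$. If this projection is zero, or there is nothing to pin, choose $v_t$ by a fixed measurable rule. After pinning, $P_t\psi=0$, so $\langle\psi,\Delta_i\rangle=0$ for all $i\ge t$.

### B.3 Freezing the largest coordinate

The next lemma assumes no independence between coordinates.

**Lemma B.2.** *Let $q\ge1$ be an integer, and let finitely many $\beta_j\in(0,1]$ satisfy $\sum_je^{-1/\beta_j^2}\le q$. Fix $\tau_1,\dots,\tau_q\ge0$ and put $\kappa=(q\sum_i\tau_i^2)^{1/2}$. Let $D_j(i)$, $0\le i\le q$, be adapted to a filtration $(\mathcal H_i)$, with $D_j(0)=0$ and*

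$$\mathbb E\big[e^{\theta(D_j(i)-D_j(i-1))}\mid\mathcal H_{i-1}\big]\le e^{\theta^2\beta_j^2\tau_i/2}\qquad(\theta\in\mathbb R).$$

*Suppose that at the start of each round $i$, the first unfrozen index maximizing $|D_j(i-1)|$ among unfrozen indices is frozen, if any remain. A frozen coordinate does not change in that round or later. Then*

$$\mathbb E\max_jD_j(q)^2\le C\kappa.$$

*Proof.* Assume $\kappa>0$. We use two facts. By Cauchy–Schwarz, the sum of $\tau_i$ over at most $b$ rounds is at most $\kappa\sqrt{b/q}$. Since $\beta_j\le1$, we also have

$$\sum_je^{-(1+v)/\beta_j^2}\le qe^{-v}\qquad(v\ge0). \tag{5}$$

Fix $u\ge0$ and define nonnegative numbers by

$$\begin{gathered}
x_*^2=2\kappa q^{-1/2}(1+u+2\log q),\qquad x_l^2=2\kappa\,4^{-l}\{1+u+4(l+1)\},\\
\lambda_0=0,\qquad\lambda_{l+1}=\lambda_l+x_*+2x_l.
\end{gathered}$$

Call a round *$l$-busy* if the coordinate frozen at its start exceeds $\lambda_l$ in absolute value. This is a predictable event. Let $B_{j,l}(i)$ be the sum, up to round $i$, of the increments of $D_j$ over the first $\lfloor q16^{-l}\rfloor$ rounds that are $l$-busy.

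The total variance proxy of $B_{j,l}$ is at most $\beta_j^2\kappa4^{-l}$. The maximal inequality for exponential supermartingales and (5) give

$$\mathbb E\,\#\{j:\max_i|B_{j,l}(i)|>x_l\}\le2qe^{-u-4(l+1)}.$$

By Markov's inequality, outside an event of probability $2e^{-u}\sum_{l\ge0}(16e^{-4})^{l+1}\le e^{-u}$,

$$\#\{j:\max_i|B_{j,l}(i)|>x_l\}\le q16^{-(l+1)}\quad\text{for all }l\ge0. \tag{6}$$

Also $\tau_i\le\kappa q^{-1/2}$. By a union bound and (5), outside an event of probability $2e^{-u}$, every increment of every $D_j$ is at most $x_*$ in absolute value. Work outside both exceptional events.

We show by induction that at most $q16^{-l}$ rounds are $l$-busy. This is trivial for $l=0$. Suppose it holds for $l$. Fix $j$, and let $i_0$ be the last round with $|D_j(i_0-1)|\le\lambda_l$. In each later round, either $j$ is already frozen or the round is $l$-busy. Therefore

$$|D_j(q)|\le|D_j(i_0)|+|B_{j,l}(q)-B_{j,l}(i_0)|\le\lambda_l+x_*+2\max_i|B_{j,l}(i)|.$$

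By (6), at most $q16^{-(l+1)}$ indices end above $\lambda_{l+1}$ in absolute value. Each $(l+1)$-busy round freezes a different such index, which completes the induction.

For $L=\lfloor\log_{16}q\rfloor+1$ we have $q16^{-L}<1$, so no index ends above $\lambda_L$. Thus, with probability at least $1-3e^{-u}$,

$$\max_j|D_j(q)|\le Lx_*+2\sum_{l\ge0}x_l\le C\sqrt{\kappa(1+u)}.$$

The process does not depend on $u$, so integrating this tail bound proves the lemma. ∎

### B.4 Choosing the pins

For $q=1,2,4,\dots\le m$, let *epoch $q$* consist of the steps $I_q=\{q,\dots,2q-1\}\cap\{1,\dots,m\}$. Divide it into consecutive rounds of two steps, the last possibly having only one.

**Second steps.** If $q\ge2$, use the second steps of the rounds to pin, one by one, the centers of a cover of $A$ by $q/2$ balls of smallest common radius. A complete epoch has exactly enough steps.

Let $\rho_q$ be the minimum of $s$ and the smallest radius at which $q/4$ balls cover $A$, with $\rho_q=s$ for $q<4$. Every epoch before the last is complete, so

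$$\max_{a\in A}|P_{q-1}a|\le\rho_q,\qquad n(\varepsilon)>q/4\quad\text{for }\varepsilon<\rho_q. \tag{7}$$

For $t\in I_q$, both $b_t$ and $\Delta_t$ lie in the range of $P_{q-1}$. If $\rho_q=0$, the epoch contributes nothing to (2). Otherwise define

$$J_q=\int_0^{\rho_q}\sqrt{\log(1+n(\varepsilon)/q)}\,\mathrm d\varepsilon.$$

By (7), $\rho_q\le CJ_q$. Hence (4) gives

$$\Big(\mathbb E\Big\|\sum_{t\in I_q}b_t\Big\|_A^2\Big)^{1/2}\le C\sqrt{q/m}\,J_q. \tag{8}$$

**First steps.** Let $\varepsilon_l=2^{-l}\rho_q$ and $T_0=\{0\}$. For $l\ge1$, let $T_l$ be the image under $P_{q-1}$ of the centers of a fixed minimal $\varepsilon_l$-cover of $A$. Stop at a level $l\ge1$ fine enough that these centers can be taken to be $A$ itself.

Join each point of $T_l$ to a nearest point of $T_{l-1}$, and call their difference a *link* of level $l$. There are at most $n(\varepsilon_l)$ such links, each of length at most $3\varepsilon_l$. Every point of $P_{q-1}A$ is a sum of one link from each level.

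For a link $j$ of level $l$, put

$$\beta_j=\{l+\log(1+n(\varepsilon_l)/q)\}^{-1/2},\qquad\omega_l=3\varepsilon_l/\beta_j,$$

and let $\psi_j$ be the link divided by $\omega_l$. Then $|\psi_j|\le\beta_j\le1$, and

$$\sum_je^{-1/\beta_j^2}\le\sum_{l\ge1}e^{-l}\frac{q\,n(\varepsilon_l)}{q+n(\varepsilon_l)}\le q,\qquad\sum_l\omega_l\le C\rho_q+6J_q\le CJ_q.$$

Let $D_j(i)$ be the sum of $\langle\psi_j,\Delta_t\rangle$ over the first $i$ rounds of the epoch. At the first step of round $i$, pin $\psi_j$ for the not yet selected index with largest $|D_j(i-1)|$, breaking ties by order. This rule uses only earlier steps, so it is admissible.

Condition on $\mathcal F_{q-1}$, and add empty rounds to reach $q$ rounds. By (3), Lemma B.2 applies with $\tau_i$ equal to the sum of $(1+z_t^2)/m$ over round $i$. These numbers are fixed under the conditioning. Since $\mathbb E\tau_i^2\le24/m^2$, we have $\mathbb E\kappa\le Cq/m$. Therefore

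$$\Big(\mathbb E\Big\|\sum_{t\in I_q}\Delta_t\Big\|_A^2\Big)^{1/2}\le\Big(\sum_l\omega_l\Big)\big(\mathbb E\max_jD_j(q)^2\big)^{1/2}\le C\sqrt{q/m}\,J_q. \tag{9}$$

**Summing the epochs.** By (2), (8), and (9), it remains to bound $\sum_q\sqrt{q/m}\,J_q$. Fix $\varepsilon<s$, write $n=n(\varepsilon)$, and put $Q=\min(m,4n)$. By (7), only epochs with $q\le Q$ contribute at this $\varepsilon$. For them,

$$\log(1+n/q)\le\log(1+n/Q)+\log(Q/q),$$

and $\log(1+n/Q)\ge\log(5/4)$. Summing over dyadic $q$ gives

$$\sum_{q\le Q}\sqrt{\frac qm\log\Big(1+\frac nq\Big)}\le C\sqrt{\frac Qm\log\Big(1+\frac nQ\Big)}\le C\sqrt{\log\Big(1+\frac nm\Big)},$$

because $x\mapsto x\log(1+n/x)$ is increasing. Integration over $\varepsilon\in(0,s)$ proves the theorem. ∎

## C Proof of Corollary 4.2

The upper bound follows from $n(\varepsilon)\le n$. For the lower bound, let $\hat\Sigma$ be the sample covariance. Comparison with the Euclidean Wasserstein distance gives

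$$n\mathcal W^2\ge\|\hat\Sigma^{1/2}-I\|_F^2\ge\frac{\|\hat\Sigma-I\|_F^2}{(1+\|\hat\Sigma\|_{\rm op}^{1/2})^2}.$$

The numerator has mean $n(n+1)/m$. By moment equivalence for Gaussian polynomials, $\mathbb E\|\hat\Sigma-I\|_F\ge cn/\sqrt m$. The denominator has mean at most $C(1+n/m)$. Cauchy–Schwarz now gives $\mathbb E\mathcal W^2\ge cn/(m+n)$, which suffices when $n/m$ is bounded.

Suppose $n/m$ exceeds a large constant. Let $V$ be any $m$-dimensional subspace, let $g\sim\mathcal N(0,I_n)$, and put $a=\frac13\sqrt{\log(n/m)}$. Then $\delta=\mathbb P(g_1>3a)$ satisfies $(m/n)^{2/3}\le\delta\le1/2$.

As $v$ ranges over $V$, the set $\{i:v_i>2a\}$ takes at most $(en/m)^m$ values, by the usual count for hyperplane arrangements. If $\|g-v\|_\infty\le a$, then $g_i>a$ on this set and $g_i\le3a$ off it. Hence

$$\mathbb P\{\operatorname{dist}_\infty(g,V)\le a\}\le(en/m)^m(1-\delta)^n\le\tfrac12 .$$

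Taking $V$ to be the span of the ensemble gives $\mathcal W^2\ge a^2/2$. ∎

## D Proof of Theorem 5.1

### D.1 Upper bounds

Let $\eta$ be dominated by $k$. Put $p=\lceil2\alpha\rceil$ and $\theta=\min(\alpha,1)/2$. Let $Z=\{0,h,\dots,1\}^d$, where $1/h\ge p$ is an integer.

For each grid cell, choose a block of $(p+1)^d$ adjacent grid points whose hull contains it. For $x$ in the cell, let $\lambda_x$ be the signed measure giving the error at $x$ of tensor Lagrange interpolation on that block. It has bounded total variation, has support of diameter $O(h)$, and annihilates polynomials of degree at most $p$. For $x,x'$ in one cell and $\delta=|x-x'|/h$, its Fourier transform therefore satisfies

$$|\hat\lambda_x(\omega)|\le C\min(1,|h\omega|)^{p+1},\qquad|\hat\lambda_x(\omega)-\hat\lambda_{x'}(\omega)|\le C\delta(1+|h\omega|).$$

A weighted geometric mean bounds the difference by

$$C\delta^\theta(1+|h\omega|)^\theta\min(1,|h\omega|)^{(1-\theta)(p+1)}.$$

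Conditional expectation minimizes variance, and $\eta$ is dominated by $k$. So the variances of $f^\perp(x)$ and $f^\perp(x)-f^\perp(x')$ are at most the prior variances of $\lambda_xf$ and $(\lambda_x-\lambda_{x'})f$. Integrate the squared Fourier bounds against $C|\omega|^{-2\alpha-d}$. The integrals converge because $\theta<\alpha<(1-\theta)(p+1)$, and they give

$$\operatorname{Var}f^\perp(x)\le Ch^{2\alpha},\qquad\operatorname{Var}\{f^\perp(x)-f^\perp(x')\}\le Ch^{2\alpha}\delta^{2\theta}. \tag{10}$$

Thus the residual has $s\le Ch^\alpha$ and $n(\varepsilon)\le Ch^{-d}(h^\alpha/\varepsilon)^{d/\theta}$ for $\varepsilon\le s$. Take the finest grid with $|Z|\le M/2$, so that $h^{-d}\asymp M$.

*The bound on $\mathcal W$.* Apply Theorem 4.1 to the residual with $m=\lfloor M/2\rfloor$. After substituting $\varepsilon=h^\alpha t$, the error is at most

$$Ch^\alpha\int_0^C\sqrt{\log(1+Ct^{-d/\theta})}\,\mathrm dt\le CM^{-\alpha/d}.$$

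Adding the same independent part $\mathbb E_\eta[f\mid f_Z]$ to both processes does not increase $\mathcal W$.

*The bound on $\mathcal W_{\rm G}$.* Couple $f$ with $\mathbb E_\eta[f\mid f_Z]$. Dudley's bound gives

$$(\mathbb E\|f^\perp\|_\infty^2)^{1/2}\le Ch^\alpha\sqrt{\log M}.$$

*The bound on $\mathcal W_{\rm H}$.* Use the same coupling. Let $Z_l$ be the grid of spacing $2^{-l}h$, and write

$$f^\perp=\sum_{l\ge0}f^{(l)},\qquad f^{(l)}=\mathbb E_\eta[f\mid f_{Z_{l+1}}]-\mathbb E_\eta[f\mid f_{Z_l}].$$

The covariance $k_l$ of $f^{(l)}$ has rank at most $n_l=|Z_{l+1}|$. By (10), its diagonal is at most $s_l^2=C(2^{-l}h)^{2\alpha}$. If $\alpha>d/2$, then $B=\sum_l\sqrt{n_l}\,s_l\le Ch^{\alpha-d/2}$.

The kernel $r=\sum_l(\sqrt{n_l}/s_l)k_l$ is continuous and has $\bar r\le B$. By the formula for the norm of a sum of kernels,

$$\mathbb E\|f^\perp\|_r^2\le\sum_l\frac{s_l}{\sqrt{n_l}}\,\mathbb E\|f^{(l)}\|_{k_l}^2\le B.$$

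Add to $r$ an arbitrarily small multiple of a finite-rank kernel whose space contains the paths of $\mathbb E_\eta[f\mid f_Z]$. This makes $r$ admissible without increasing the norm of $f^\perp$. Hence $\mathcal W_{\rm H}\le B\le CM^{1/2-\alpha/d}$.

If $M$ is too small to accommodate the coarsest allowed grid, also discard the centered part of $\mathbb E_\eta[f\mid f_Z]$ on that grid. It has bounded rank and variance, so each of the three errors is bounded by a constant.

### D.2 Lower bounds

**Lemma D.1.** *Suppose the covariance matrix of $\eta$ on some set $S$ of $4M$ points is at least $\gamma^2I$. Then every $\tilde\eta\in\mathcal Q_M$ satisfies*

$$\mathcal W\ge c\gamma,\qquad\mathcal W_{\rm G}\ge c\gamma\sqrt{\log(M+1)},\qquad\mathcal W_{\rm H}\ge c\gamma\sqrt M.$$

*Proof.* Take any coupling. Let $D=(f-\tilde f)_S$ and $\Gamma=\operatorname{Cov}D$. On a subspace of vectors $v$ of dimension at least $3M$, the variable $v^\top\tilde f_S$ is constant, and so $v^\top\Gamma v\ge\gamma^2|v|^2$. Thus $\Gamma$ has at least $3M$ eigenvalues of size at least $\gamma^2$. In particular,

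$$\mathbb E\|D\|_\infty^2\ge\operatorname{tr}\Gamma/(4M)\ge3\gamma^2/4.$$

Suppose $D$ is Gaussian. Conditioning on at most $M$ coordinates changes $\Gamma$ by a matrix of rank at most $M$. At least $2M$ eigenvalues remain at least $\gamma^2$, so some coordinate has conditional variance at least $\gamma^2/2$. Successive selection gives $M+1$ coordinates whose pairwise differences have variance at least $\gamma^2/2$. Sudakov's inequality and $\mathbb E\|D-\mathbb ED\|_\infty\le2\mathbb E\|D\|_\infty$ give the second bound.

For the third, let $U=\Gamma^{-1/2}(D-\mathbb ED)$, using the pseudoinverse. Then $\mathbb EUU^\top\preceq I$. The reproducing property and Cauchy–Schwarz give

$$3M\gamma\le\operatorname{tr}\Gamma^{1/2}=\mathbb E\,U^\top D\le\big(\mathbb E\,U^\top r_{SS}U\big)^{1/2}\big(\mathbb E\|f-\tilde f\|_r^2\big)^{1/2}.$$

Since $\mathbb E\,U^\top r_{SS}U\le4M\bar r$, the claim follows. ∎

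It remains to find such a set $S$ for $\pi$, with $\gamma=cM^{-\alpha/d}$. Choose an integer $b$ with $8M\le b^d\le2^{d+3}M$, and partition $\mathcal X$ into $b^d$ equal cubes. At least half of them contain at most $2N/b^d$ observations. Let $S$ consist of the centers of $4M$ of these cubes.

Fix a smooth $\phi$ supported inside $(-\frac12,\frac12)^d$, with $0\le\phi\le1$ and $\phi(0)=1$. For $v\in\mathbb R^S$, put

$$g_v(x)=\sum_{z\in S}v_z\,\phi(b(x-z)).$$

The supports are disjoint, so $\|g_v\|_{H^j}^2\le C_jb^{2j-d}|v|^2$ for integers $j\ge0$. Interpolating to the order $\alpha+d/2$ gives $\|g_v\|_k^2\le Cb^{2\alpha}|v|^2$. The squared norm (1) of $g_v$ is therefore at most

$$\Big(Cb^{2\alpha}+\frac{2N}{\sigma^2b^d}\Big)|v|^2\le CM^{2\alpha/d}|v|^2,$$

by the assumption on $M$. Cauchy–Schwarz in that norm yields

$$|v|^2=\sum_{z\in S}v_zg_v(z)\le CM^{\alpha/d}|v|\,\{\operatorname{Var}_\pi(v^\top f_S)\}^{1/2}.$$

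So the posterior covariance on $S$ is at least $cM^{-2\alpha/d}I$, and Lemma D.1 completes the proof. ∎

## E Proof of Proposition 6.1

Replace an optimal coupling by the Gaussian coupling with the same mean and covariance. Each coordinate of the new difference is Gaussian with second moment at most $\mathcal W^2$. The standard bound for the maximum of $n$ Gaussian variables proves the first claim.

For the second, Corollary 4.2 and Lemma D.1 provide a covariance $\hat\Sigma$ of rank at most $n/4$ such that $\mathcal N(0,I_n)$ and $\mathcal N(0,\hat\Sigma)$ satisfy $\mathcal W\le C$ and $\mathcal W_{\rm G}\ge c\sqrt{\log n}$. Both distances obey the triangle inequality and are bounded by the Euclidean 2-Wasserstein distance. They are thus continuous in the covariances, and it suffices to realize this pair as a limit.

Take independent $u,w\sim\mathcal N(0,I_n)$ and $v\sim\mathcal N(0,\hat\Sigma)$. Define a prior on $4n$ inputs whose values are:

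- $u$ at the $n$ inducing points;
- $u+Lw$ and $v$ at the $2n$ training points;
- $u+v$ at the $n$ test points.

Set all responses to zero, and let $L\to\infty$ and $\sigma\to0$.

The exact posterior forces $v$ to zero and, in the limit, learns nothing about $u$. Its test marginal tends to $\mathcal N(0,I_n)$. DTC replaces the training values by their conditional means $u$ and $0$. It forces $u$ to zero and learns nothing about $v$, so its test marginal tends to $\mathcal N(0,\hat\Sigma)$. ∎
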